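# Shell Theory at Any Depth: Sharp Resolution and Minimal Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**—The shell theory of Lin et al. asserts that, in a high dimensional hierarchical generative process, each class occupies a thin shell which other data miss by a predictable gap. This is a limit statement about a fixed pair of levels. It requires every generator to have fourth moments and almost no dependent coordinates. We prove finite dimensional versions that cover all pairs of levels of a lineage at once, however deep the hierarchy is. If squared distances within each generator fluctuate by at most $\delta$ in $L^p$, the simultaneous shell error at depth $M$ is at most of order $\min\{M^{1/p}\delta,\ \delta^{\gamma}\}$, where $\gamma=\max\{p/(p+2),\,1-1/p\}$. This rate is optimal for every $p\ge1$. We then show that shell theory holds uniformly over levels if and only if the root has a thin shell and the generators' covariances vanish in operator norm. In particular, uniformly integrable squared coordinates at the root can replace all fourth moment assumptions, which settles a question of Lin et al. Finally, every hierarchy of unit vectors obeys shell theory to accuracy $O(\eta)$ after an average of $O(\eta^{-2})$ hyperplane cuts per lineage, and this order is optimal.

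**Index Terms**—high dimension, distinctive-shells, hierarchical models, distance concentration, martingales, maximal inequalities

## 1 Introduction

Identifying an object usually takes many decisions. A tree is first recognized as a plant, later as an oak, and eventually as one variety of oak. A procedure that descends a taxonomy has to be right at every step, and a finer taxonomy gives it more chances to be wrong.

Shell theory [1] explains why a single step can succeed. It models data as outcomes of nested generators. Let a class $\alpha$ correspond to a level $n$ generator with mean $\mu_n$ and variance $v_n$. The main theorem [1, Theorem 3] makes two predictions as the dimension $k$ tends to infinity:

- An $\alpha$ data-point is at squared distance $v_n$ from $\mu_n$. It lies on the class's *distinctive-shell*.
- A data-point whose most recent common ancestor with $\alpha$ is at level $c$ misses this shell by the gap $2(v_c-v_n)$.

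Every generator is assumed to have finite fourth moments and finitely many dependent pairs of coordinates. A footnote [1, footnote 2] raises the possibility that second moments are enough. The theorem does not say how small a gap can be resolved, or whether errors accumulate down a long lineage. We answer these questions as follows.

**Sharp resolution:** Assume only that pairwise distances concentrate within each generator. The error then grows with depth up to an explicit effective depth, and stops growing there. We determine its worst-case order for all depths and all moment exponents (Theorems 1 and 2).

**Shells are inherited:** Only the root needs to have a thin shell. Its descendants inherit the property provided that no generator has a direction of large variance. These two conditions are also necessary (Theorems 3 and 4).

**Second moments suffice:** The fourth moment assumptions of [1] can be replaced by uniform integrability of the root's squared coordinates, with no moment assumption below the root. Under the original assumptions with uniform constants, the optimal error over all depths is $\log k/\sqrt k$ (Corollary 1 and Proposition 1).

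**Arbitrary hierarchies:** For unit-normalized data, all distributional assumptions can be traded for hyperplane cuts. Their expected number per lineage depends on neither dimension nor depth (Theorem 5).

**In summary:** Distinctive-shells survive arbitrary refinement of the levels, as long as the generators remain high dimensional in a weak and exactly identified sense.

### 1.1 Related Works

The geometry of one high dimensional population, or of finitely many, was described by Hall, Marron and Neeman [2]. Later work expressed the assumptions through covariance spectra and the variance of squared norms [3], [4]. Our two conditions are of this familiar kind. The new points are that the norm condition is needed at the root alone, and that the conditions characterize a statement uniform over unboundedly many levels.

For hierarchies, the closest results besides [1] are those of Zubarev [5] and Gray, Modell, Rubin-Delanchy and Whiteley [6]. Zubarev obtains an ultrametric limit at fixed depth with independent coordinates. Gray et al. use a martingale model on a tree, with $\varphi$-mixing coordinates and moments of order $2q\ge4$. They estimate all dot products among $N$ samples with error $O_P(N^{2/q}/\sqrt k)$. We share their martingale viewpoint. Their bound is uniform over pairs of samples. Ours is uniform over pairs of ancestors, and needs neither mixing nor fourth moments. Stochastic separation theorems [7], [8] address a different task, that of separating individual points from a large sample.

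Our main estimate combines two classical devices. One is dyadic chaining, as in the Rademacher–Menshov inequality. The other is stopping a martingale each time it moves a set distance, as in the theory of martingale variation and paraproducts [9], [10]. The logarithmic lower bound uses a random walk constructed by Narayanan [11].

Splitting one distribution into pieces of small covariance is also well understood, through weak regularity [12], the pinning lemma [13], [14] and stochastic localization [15]. Section 5 borrows the energy increment argument from this literature. It adds a single budget for all levels, and a shell bound that holds with probability one.

## 2 Preliminaries

### 2.1 Mathematical Preliminaries

We describe a generative process by following one data-point from the root downwards, revealing its ancestors one at a time. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the $L^p$ norm.

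**Definition 1.** *A **hierarchy** of depth $M\ge1$ is a random vector $A\in\mathbb R^k$ with finite, positive total variance, together with σ-fields $\mathcal F_0\subset\dots\subset\mathcal F_M$. Here $\mathcal F_t$ records the ancestors of $A$ down to level $t$. The field $\mathcal F_0$ is trivial. The data-point counts as the last level, so $A$ is $\mathcal F_M$-measurable.*

- *The level $t$ **generator** is the conditional law of $A$ given $\mathcal F_t$. Its mean is $\mu_t$, its covariance is $\Sigma_t$, and its variance is $v_t=\operatorname{tr}\Sigma_t$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$.*
- *Except in Section 5, we translate and rescale so that $\mu_0=0$ and $v_0=1$. This replaces the division by $k$ in [1].*
- *$A'_c$ is a fresh outcome of the level $c$ generator: given $\mathcal F_M$, its law is that generator. The symbols $\mathbb E'$ and $\mathbb P'$ average over $A'_c$ alone.*
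- *The **radial errors** are $R_t=|A-\mu_t|^2-v_t$ and $R'_t=|A'_t-\mu_t|^2-v_t$.*
- *For $c\le n$, the **variance drop**, **gap** and **mean-variance error** are*
$$\Delta_{c,n}=v_c-v_n,\qquad G_{c,n}=|A'_c-\mu_n|^2-v_n,\qquad D_{c,n}=|\mu_n-\mu_c|^2-\Delta_{c,n}.$$
- *The **width** and **total error** of the lineage are*
$$W=\max_{c\le n}|D_{c,n}|,\qquad \mathcal E=\max_{c\le n}\mathbb E'|G_{c,n}-2\Delta_{c,n}|.$$

As in the proof of [1, Theorem 3], a non-$\alpha$ point with most recent common ancestor at level $c$ is modeled by $A'_c$. The "almost-sure equality" of [1] is defined there as convergence in probability. Thus [1, Theorem 3] states that $R_n\to0$ and $G_{c,n}-2\Delta_{c,n}\to0$ in probability, for fixed $c<n$.

We use Doob's inequalities in the following forms. For $Z\ge0$ and $p\ge1$, and with $\mu^*=\max_t|\mu_t|$,

$$\mathbb P\Big(\max_t\mathbb E_tZ>s\Big)\le\frac{\mathbb EZ^p}{s^p},\qquad \|\mu^*\|_2\le2. \tag{1}$$

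### 2.2 What the Errors Measure

Three exact identities connect these quantities.

**Lemma 1.** *For $c\le n$,*

$$D_{c,n}=\mathbb E_nR_c, \tag{2}$$

$$G_{c,n}-2\Delta_{c,n}=R'_c-2\langle A'_c-\mu_c,\ \mu_n-\mu_c\rangle+D_{c,n}, \tag{3}$$

$$G_{c,n}-2\Delta_{c,n}=\mathbb E\big[\,|A-A'_c|^2-2v_c\ \big|\ \mathcal F_n,A'_c\big]. \tag{4}$$

*Proof.* For any fixed $z$ we have $\mathbb E_n|A-z|^2=v_n+|\mu_n-z|^2$. Taking $z=\mu_c$ gives (2). The points $A$ and $A'_c$ are independent given $\mathcal F_n$, so taking $z=A'_c$ gives (4). Expanding $|(A'_c-\mu_c)-(\mu_n-\mu_c)|^2$ gives (3). □

We have $D_{c,M}=R_c$, and the first two terms on the right of (3) have $\mathbb E'$-mean zero. Hence

$$\max_t|R_t|\le W\le\mathcal E. \tag{5}$$

A small $W$ therefore places a data-point near the shells of all its ancestors, and gives the mean-variance constraint [1, Theorem 2] for all pairs of levels. A small $\mathcal E$ also gives the gap formula for all pairs. With $n=M$, it gives the pairwise distance formula [1, Theorem 1].

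## 3 Hierarchical Generative Processes of Any Depth

### 3.1 Distances in High Dimension

Our first notion of high dimension does not refer to coordinates.

**Definition 2.** *Let $1\le p<\infty$ and $0<\delta\le1$. A hierarchy is **$(p,\delta)$-concentrated** if, almost surely and for every $t$,*
$$\mathbb E_t\big|\,|A-A'_t|^2-2v_t\big|^p\le\delta^p .$$

The case $p=1$ involves only second moments of the data. The case $p=2$ involves fourth moments.

**Lemma 2.** *In a $(p,\delta)$-concentrated hierarchy, for all $t$ and all unit vectors $u$,*
$$\mathbb E_t|R_t|^p\le\delta^p,\qquad \mathbb E_t|\langle A-\mu_t,u\rangle|^p\le(3\delta/2)^{p/2}.$$

*Proof.* Work conditionally on $\mathcal F_t$, with $Y=A-\mu_t$ and $Y'=A'_t-\mu_t$. Then

$$|Y-Y'|^2-2v_t=R_t+R'_t-2\langle Y,Y'\rangle. \tag{6}$$

Averaging over $Y'$ leaves $R_t$, so $\|R_t\|_p\le\delta$ by Jensen's inequality. It follows from (6) that $\|\langle Y,Y'\rangle\|_p\le3\delta/2$.

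Let $g$ be bounded with $\|g(Y)\|_{p'}\le1$, where $p'$ is conjugate to $p$. By independence and Hölder's inequality,

$$\big(\mathbb E\,g(Y)\langle Y,u\rangle\big)^2\le|\mathbb E\,g(Y)Y|^2=\mathbb E\,g(Y)g(Y')\langle Y,Y'\rangle\le\|\langle Y,Y'\rangle\|_p. \tag{7}$$

Taking the supremum over $g$ proves the second bound. □

A union bound over levels now controls $W$ at the scale $M^{1/p}\delta$. To remove $M$, we inspect the lineage only when its mean has moved.

Fix $\varepsilon,\lambda>0$, $q\ge1$ and an integer $J\ge0$, and put $\varepsilon_j=2^{-j}\varepsilon$. Declare level $0$ a *checkpoint*. Scanning $t=1,\dots,M$, declare $t$ a checkpoint if $\mu_t$ is more than $\varepsilon$ from the mean at the previous checkpoint. Let $T_0$ be the set of checkpoints, and let $\pi_0(c)$ be the last one not exceeding $c$.

Call level $t$ *flat* if $\mathbb E_t|\langle A-\mu_t,u\rangle|^q\le\lambda^q$ for all unit vectors $u$. Whether $t$ is a checkpoint, and whether it is flat, are determined by $\mathcal F_t$.

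**Lemma 3.** *(**Chaining Along a Lineage**) In any hierarchy, $\mathbb E\,\#T_0\le1+\varepsilon^{-2}$. There are a random variable $V\ge0$ and integrable random variables $H_0,\dots,H_M$ such that*

$$\|V\|_q\le2\lambda\sum_{j=1}^J\varepsilon_j^{\,1-2/q}, \tag{8}$$

$$\mathbb E_n|R_c|\le\mathbb E_n|H_c|+\mathbb E_c|H_c|\qquad(c\le n), \tag{9}$$

*and, on the event that levels $0,\dots,c$ are flat,*

$$|H_c|\le|R_{\pi_0(c)}|+2V+4\varepsilon_J\mu^*. \tag{10}$$

The proof is in Appendix A.

### 3.2 Distinctive-Shells

Define the *effective depth* and the *resolution* by

$$L_*=\delta^{-\min\{1,\ 2p/(p+2)\}},\qquad r=\delta\,\min\{M,L_*\}^{1/p}. \tag{11}$$

For $M\ge L_*$, the resolution is $\delta^{p/(p+2)}$ when $p\le2$, and $\delta^{1-1/p}$ when $p\ge2$.

**Theorem 1.** *(**Simultaneous Distinctive-Shells**) Every $(p,\delta)$-concentrated hierarchy, in any dimension, has the following properties.*

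*(a) For all $s>0$,*
$$\mathbb P(W>s)\le(C_p\,r/s)^p .$$
*The constant $C_p$ depends only on $p$, and one may take $C_p=20$ for $p\le2$.*

*(b) Almost surely, for all $c\le n$ and with $\Delta=\Delta_{c,n}$,*
$$\big(\mathbb E'|G_{c,n}-2\Delta|^p\big)^{1/p}\le\delta+W+\sqrt{6\delta(\Delta+W)} .$$
*If $\Delta>0$ and $\Delta\ge2W$, then*
$$|R_n|\le\Delta/2,\qquad \mathbb P'(G_{c,n}\le\Delta)\le(64\,\delta/\Delta)^{p/2}.$$

*(c) A single fresh point has the predicted gap from all shells below its branching level. For every $c$ and $s>0$,*
$$\mathbb P\Big(\max_{n\ge c}|G_{c,n}-2\Delta_{c,n}|>s\Big)\le(\delta/s)^p .$$

Thus, with high probability, the shells of a lineage separate at every pair of levels whose variance drop is a large multiple of $r$.

*Proof.* (a) Suppose first that $M\le L_*$, and put $Z=\max_t|R_t|$. Since $R_M=0$, Lemma 2 gives $\|Z\|_p\le M^{1/p}\delta=r$. By (2), $W\le\max_n\mathbb E_nZ$, and (1) gives the claim.

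Now let $M>L_*$. Apply Lemma 3 with $\varepsilon=L_*^{-1/2}$, $q=p$ and $\lambda=\sqrt{3\delta/2}$. By Lemma 2, all levels are flat. The variable $U=\max_{t\in T_0}|R_t|$ satisfies

$$\mathbb EU^p\le\sum_t\mathbb E\big[\mathbf 1_{\{t\in T_0\}}\,\mathbb E_t|R_t|^p\big]\le(1+L_*)\delta^p,$$

so $\|U\|_p\le2r$. Put $Z=U+2V+4\varepsilon_J\mu^*$. By (2), (9) and (10),

$$W\le2\max_t\mathbb E_tZ .$$

In view of (1), it remains to show that $\|Z\|_p\le C_pr/2$.

If $p\le2$, then $\varepsilon=r$. Take $J=0$, so that $V=0$. Since $\|\mu^*\|_p\le2$, we get $\|Z\|_p\le10r$.

If $p>2$, then $\varepsilon=\sqrt\delta$ and $r=\delta^{1-1/p}$. For every $J$, (8) gives

$$\|V\|_p\le\frac{\sqrt6\;r}{2^{1-2/p}-1}.$$

Since $|A|^2=1+R_0$ is in $L^p$, so is $\mu^*$. Choose $J$ so large that $4\varepsilon_J\|\mu^*\|_p\le r$. This proves (a).

(b) Let $N=R'_c-2\langle A'_c-\mu_c,\mu_n-\mu_c\rangle$. We have $|\mu_n-\mu_c|^2=\Delta+D_{c,n}\le\Delta+W$. Lemma 2 therefore gives

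$$(\mathbb E'|N|^p)^{1/p}\le\delta+\sqrt{6\delta(\Delta+W)}.$$

Together with (3), this proves the first assertion.

Let $\Delta\ge2W$. Then $|R_n|\le\Delta/2$ by (5). The probability bound is trivial if $\Delta<\delta$. Otherwise the last display is at most $\delta+3\sqrt{\delta\Delta}\le4\sqrt{\delta\Delta}$. By (3), the event $G_{c,n}\le\Delta$ forces $|N|\ge\Delta/2$. Markov's inequality completes the proof of (b).

(c) By (4), the sequence $G_{c,n}-2\Delta_{c,n}$, $n\ge c$, is a martingale for the filtration generated by $\mathcal F_n$ and $A'_c$. Its last term has $L^p$ norm at most $\delta$. Apply Doob's inequality. □

The resolution cannot be improved, even for data on a sphere.

**Theorem 2.** *(**Optimality**) For all $p\ge1$, $0<\delta\le1$ and $M\ge2$, there is a finitely supported $(p,\delta)$-concentrated hierarchy of depth $M$, with $|A|=1$, such that*
$$\mathbb P\Big(\max_t|R_t|\ge r/10\Big)\ge\tfrac12 .$$

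The construction is in Appendix B.

### 3.3 An Intuitive View of the Effective Depth

The following picture is not needed for the proofs. The squared movements of the mean share a total budget of $v_0=1$. A lineage therefore has only about $L$ levels that differ at the scale $L^{-1/2}$. Checking these levels costs $L^{1/p}\delta$, and interpolating between them costs $L^{-1/2}$. Balancing the two gives the exponent $p/(p+2)$.

When $p>2$, a data-point is very unlikely to align with the most recent movement of the mean. Interpolation becomes cheaper, and about $1/\delta$ levels suffice. Fourth moments of the data thus mark a change in the rate, although the shells themselves exist without them.

## 4 Moments and Shells

### 4.1 Shell Inheritance

Section 3 assumed concentration in every generator. We now assume it only for the root's radius. Put

$$\Lambda=\max_t\|\Sigma_t\|_{\rm op}.$$

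**Theorem 3.** *(**Inheritance**) There is an absolute constant $C$ such that, in every hierarchy and for all $\lambda,s\in(0,1]$,*

$$\mathbb P(\mathcal E>s)\le\mathbb P(\Lambda>\lambda^2)+\frac Cs\Big(\mathbb E|R_0|+\lambda\log\frac2\lambda\Big). \tag{12}$$

*If all levels are almost surely flat with parameters $\lambda$ and $q>2$, the logarithm can be removed, with $C$ depending on $q$.*

*Proof.* Apply Lemma 3 with $\varepsilon=2$, $q=2$ and $J=\lceil\log_2(2/\lambda)\rceil$. Then $\varepsilon_J\le\lambda$, and level $t$ is flat exactly when $\|\Sigma_t\|_{\rm op}\le\lambda^2$. Put $Z=|R_0|+2V+4\lambda\mu^*$. By (1) and (8),

$$\mathbb EZ\le\mathbb E|R_0|+4\lambda J+8\lambda .$$

Let $\Omega_c\in\mathcal F_c$ be the event that all levels $t\le c$ are flat and satisfy $|\mu_t|\le2$. On this event $\pi_0(c)=0$, so $\mathbf 1_{\Omega_c}|H_c|\le Z$. The indicator can be moved inside both conditional expectations in (9). Hence, on $\Omega_M$,

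$$\mathbb E_n|R_c|\le2\max_t\mathbb E_tZ\qquad\text{for all }c\le n .$$

This bounds both $|D_{c,n}|$ and $\mathbb E'|R'_c|=\mathbb E_c|R_c|$. On $\Omega_M$, the remaining term of (3) has mean absolute value at most $2\lambda|\mu_n-\mu_c|\le8\lambda$. Therefore

$$\mathcal E\le4\max_t\mathbb E_t(Z+2\lambda)\qquad\text{on }\Omega_M .$$

Finally,

$$|\mu_t|^2+v_t=\mathbb E_t|A|^2=1+\mathbb E_tR_0, \tag{13}$$

so (1) gives $\mathbb P(\mu^*>2)\le\mathbb E|R_0|/3$. The complement of $\Omega_M$ thus has probability at most $\mathbb P(\Lambda>\lambda^2)+\mathbb E|R_0|/3$. One more use of (1) proves (12).

For $q>2$, repeat the argument with that value of $q$. Flatness still implies $\|\Sigma_t\|_{\rm op}\le\lambda^2$, and the sum in (8) is now bounded independently of $J$. □

The two quantities in this theorem describe the exact range of the theory.

**Theorem 4.** *(**Characterization**) For any sequence of hierarchies, of arbitrary dimensions and depths, the following are equivalent:*

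1. *$\mathcal E\to0$ in probability.*
2. *$\mathbb E|R_0|\to0$, and $\Lambda\to0$ in probability.*

*Proof.* Assume 2. In (12), take the limit along the sequence and then let $\lambda\to0$. This gives 1.

Assume 1. Taking $n=c$ in (3) shows that $\max_c\mathbb E_c|R_c|\le\mathcal E$. In particular, the deterministic quantity $\mathbb E|R_0|$ tends to zero. By (13) and (1), $\mathbb P(\max_tv_t>2)\to0$.

Fix $\eta\in(0,1)$. Call level $c$ *bad* if

$$\|\Sigma_c\|_{\rm op}>\eta,\qquad v_c\le2,\qquad \mathbb E_c|R_c|\le\eta/2 .$$

With probability tending to one, the last two conditions hold at all levels. It is therefore enough to prove that $\mathbb P(\text{some level is bad})\to0$.

Put $Y=A-\mu_c$, $Y'=A'_c-\mu_c$ and $\Phi_c=\mathbb E'|\langle Y,Y'\rangle|$. Equation (3) with $n=M$, together with (5), gives $2\Phi_c\le3\mathcal E$.

Suppose $c$ is bad, and let $y=\langle Y,u\rangle$ for a top unit eigenvector $u$ of $\Sigma_c$. Considering the cases $|y|\le\sqrt{v_c}$ and $|y|>\sqrt{v_c}$, and using $y^2\le v_c+R_c$ in the second, we get

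$$y^2\le\sqrt{v_c}\,|y|+|R_c| .$$

Hence $\mathbb E_c|y|\ge\eta/(2\sqrt2)$. Inequality (7), with $p=1$ and $g=\operatorname{sign}y$, now gives $\mathbb E_c\Phi_c\ge\eta^2/8$. Also $\mathbb E_c\Phi_c^2\le v_c^2\le4$. By the Paley–Zygmund inequality,

$$\mathbb P\big(\Phi_c\ge\eta^2/16\ \big|\ \mathcal F_c\big)\ge\eta^4/1024 .$$

The event that $c$ is the first bad level lies in $\mathcal F_c$. Summing over these disjoint events,

$$\mathbb P(\mathcal E\ge\eta^2/24)\ge\frac{\eta^4}{1024}\,\mathbb P(\text{some level is bad}).$$

The left side tends to zero. □

### 4.2 From Fourth Moments to Second Moments

We return to the coordinate setting of [1]. For each $k$, let $X\in\mathbb R^k$ be the centered raw data, with $\mathbb E|X|^2\ge ak$, and put $A=X/\sqrt{\mathbb E|X|^2}$. The constants $a>0$, $m$ and $B$ below do not depend on $k$ or on the generator. The depth may depend on $k$ in any way.

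**Corollary 1.** *Suppose that, in every generator, each coordinate is pairwise independent of all but at most $m$ others.*

*(a) If the root variables $X_i^2$ are uniformly integrable over $i$ and $k$, then $\mathcal E\to0$ in probability.*

*(b) If $\mathbb EX_i^4\le B$ at the root, and all generators have coordinate variances at most $B$, then $\mathcal E=O_P(\log k/\sqrt k)$.*

*(c) If all generators have 4-wise independent coordinates with central fourth moments at most $B$, then $\mathcal E=O_P(1/\sqrt k)$.*

*In (a) and (b), "independent of" can be weakened to "uncorrelated with" below the root.*

*Proof.* Each row of a generator's covariance has at most $m+1$ nonzero entries, and none exceeds the largest diagonal entry in absolute value. Thus

$$\|\Sigma_t\|_{\rm op}\le\frac{m+1}{ak}\max_i\operatorname{Var}(X_i\mid\mathcal F_t)\le\frac{m+1}{ak}\,\mathbb E_t\max_iX_i^2 . \tag{14}$$

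(a) Let $\psi(K)=\sup_{i,k}\mathbb E\,X_i^2\mathbf 1_{\{X_i^2>K\}}$, which tends to zero as $K\to\infty$. The truncated sum $\sum_iX_i^2\mathbf 1_{\{X_i^2\le K\}}$ has variance at most $(m+1)kK^2$. Therefore

$$a\,\mathbb E|R_0|\le K\sqrt{(m+1)/k}+2\psi(K),\qquad \tfrac1k\,\mathbb E\max_iX_i^2\le K/k+\psi(K).$$

Let $k\to\infty$ and then $K\to\infty$. The first bound gives $\mathbb E|R_0|\to0$. The second, with (14) and (1), gives $\Lambda\to0$ in probability. Apply Theorem 4.

(b) Here $\operatorname{Var}|X|^2\le(m+1)kB$, so $\mathbb E|R_0|=O(k^{-1/2})$. By (14), $\Lambda=O(1/k)$. Apply Theorem 3.

(c) Expanding the fourth power gives $\mathbb E_t\langle X-\mathbb E_tX,u\rangle^4\le3B$ for unit $u$. All levels are therefore flat with $q=4$ and $\lambda=O(k^{-1/2})$. As in (b), $\mathbb E|R_0|=O(k^{-1/2})$. Apply the last part of Theorem 3. □

Part (a) answers [1, footnote 2]. It covers, for example, root coordinates with any fixed common law of finite variance.

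Bounded variances alone would not be enough. Take independent coordinates equal to $\pm\sqrt k$ with probability $1/(2k)$ each, and zero otherwise. They have variance one, but $|A|^2$ converges in law to a Poisson variable, so the root has no shell.

The logarithm in (b) is also unavoidable.

**Proposition 1.** *There is $\kappa>0$ such that, for all sufficiently large powers of four $k$, some hierarchy has the following properties. Its raw coordinates are bounded by $2$ and are pairwise independent in every generator, $\mathbb E|X|^2=2k$, and*
$$\mathbb P\big(W\ge\kappa\log k/\sqrt k\big)\ge\kappa .$$

The proof is in Appendix B.

## 5 Shells in Arbitrary Hierarchies

By Theorem 4, a generator with a direction of large variance obstructs shell theory. A label that merges a few unrelated classes is a typical example, as noted in [1, Sec. 6.4]. We now show that such obstructions can be removed along a whole lineage at bounded expected cost.

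In this section $|A|=1$, and we do not center or rescale. A *cut* is a question "is $\langle A,u\rangle\ge z$?", where $u$ and $z$ are determined by the information revealed so far. A *refinement* makes finitely many cuts after each level is revealed, including the root. Its level $t$ information consists of $\mathcal F_t$ and all answers obtained before level $t+1$ is revealed.

A refinement thus divides each original class into polyhedral cells. We mark its quantities with a tilde. Lemma 1 remains valid, since its proof uses neither the normalization nor the triviality of $\mathcal F_0$.

**Theorem 5.** *(**Universality**) Let $0<\eta\le1$. Every hierarchy of unit vectors has a refinement, with an expected total of at most $10/\eta^2$ cuts per lineage, such that almost surely*

$$\widetilde W\le6\eta,\qquad \max_{c\le n}\Big(\mathbb E'\big|\widetilde G_{c,n}-2\widetilde\Delta_{c,n}\big|^2\Big)^{1/2}\le16\eta . \tag{15}$$

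*Conversely, for $\eta\le1/16$ there is a hierarchy for which (15) requires at least $\frac14\lfloor1/(256\eta^2)\rfloor$ cuts in expectation, even if arbitrary yes/no questions are allowed.*

*Proof.* Let $\mu$ and $\Sigma$ be the mean and covariance of $A$ given everything revealed so far.

To *probe* a vector $u$ at scale $s$, determine the integer part of $\zeta=\langle A-\mu,u\rangle/s$. Do this by asking whether $\zeta\ge0$ and then stepping outwards one integer at a time. This takes at most $2+|\zeta|$ cuts. If the current standard deviation of $\langle A,u\rangle$ is at most $s$, the conditional expected cost is at most $3$. Afterwards $\langle A,u\rangle$ is confined to a known interval of length $s$.

Maintain an anchor $w$, initially $0$. After revealing each level, repeat the following until neither rule applies:

1. If $\|\Sigma\|_{\rm op}>\eta^2$, probe a top unit eigenvector at scale $s=\|\Sigma\|_{\rm op}^{1/2}$.
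2. Otherwise, if $|\mu-w|>\eta$, set $w=\mu$ and probe $w$ at scale $\eta$.

Since $|w|\le1$, both kinds of probe have conditional expected cost at most $3$.

Treat each probe and each revealed level as one step. The successive means form a martingale in the unit ball. Along any increasing sequence of stopping times, its expected squared increments sum to at most $1$.

A probe of the first kind reduces the variance in its direction from $s^2$ to at most $s^2/4$. The conditional expected squared movement of the mean is therefore at least $3s^2/4>3\eta^2/4$. There are thus at most $4/(3\eta^2)$ such probes in expectation.

The anchors set by the second rule are values of the martingale at stopping times, and consecutive ones differ by more than $\eta$. There are at most $1+\eta^{-2}$ of them in expectation.

Both counts hold for any finite number of steps, and hence in total by monotone convergence. The procedure therefore terminates almost surely, at an expected cost of at most $7\eta^{-2}+3\le10\eta^{-2}$.

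When level $t$ is finished, we have

$$\|\widetilde\Sigma_t\|_{\rm op}\le\eta^2,\qquad |\widetilde\mu_t-w|\le\eta,\qquad |\langle A-\widetilde\mu_t,w\rangle|\le\eta .$$

The last bound holds because $w$ is either zero or has been probed. Since $|A|=1$,

$$|\widetilde R_t|=2|\langle A-\widetilde\mu_t,\widetilde\mu_t\rangle|\le2\eta+2\,|A-\widetilde\mu_t|\,\eta\le6\eta .$$

By (2), $\widetilde W\le6\eta$. The three terms of (3) have conditional $L^2$ norms at most $6\eta$, $4\eta$ and $6\eta$. This proves (15). The converse is proved in Appendix B. □

## 6 General Discussion

### 6.1 Limitations

Four points delimit the results.

First, Theorems 1 and 3 concern all ancestors of a random data-point. They allow a small proportion of exceptional lineages. Theorem 5 has no exceptional lineages, apart from a null set.

Second, Theorem 2 proves optimality in $\delta$ and $M$, up to a constant depending on $p$. The dimension of its example is not constrained. For pairwise independent coordinates, optimality in the dimension is given by Proposition 1.

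Third, an accurate gap formula gives separation only where the variance drop exceeds the error. In Theorem 5 the drops are those of the refined hierarchy. They may be smaller than the original drops, as must happen when the original classes overlap substantially.

Fourth, all shells here have their true centers and radii. We do not study their estimation from samples.

## 7 Conclusion

The distinctive-shell theorem extends to all levels of an arbitrarily deep hierarchy at once. Under distance concentration, its optimal resolution is given by (11). Its uniform form holds exactly when the root has a thin shell and the generators have vanishing covariance norms. Independence of coordinates and fourth moments are therefore both dispensable. For unit vectors, a bounded expected number of cuts per lineage enforces the theory to any fixed accuracy.

## Appendix A: Proof of Lemma 3 in Sec. 3.1

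**Nested checkpoints.** Put $T_{-1}=\{0\}$. For $j=0,\dots,J$, build $T_j$ by starting from $0$ and scanning $t=1,\dots,M$. Include $t$ if $t\in T_{j-1}$, or if $\mu_t$ is more than $\varepsilon_j$ from the mean at the previous element of $T_j$. For $j=0$ this is the set defined in Sec. 3.1.

The sets increase with $j$, and $\{t\in T_j\}\in\mathcal F_t$. If $\pi_j(t)$ is the last element of $T_j$ not exceeding $t$, then

$$|\mu_t-\mu_{\pi_j(t)}|\le\varepsilon_j . \tag{16}$$

The successive elements of $T_j$, padded with copies of $M$, are stopping times. By orthogonality of martingale increments, the expected sum of squared increments of $\mu$ along them is $\mathbb E|A|^2=1$. Each element of $T_j\setminus T_{j-1}$ contributes more than $\varepsilon_j^2$. Hence

$$\mathbb E\,\#(T_j\setminus T_{j-1})\le\varepsilon_j^{-2}. \tag{17}$$

With $j=0$, this proves the bound on $\#T_0$.

**The variable $V$.** For $s\le t$, put

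$$B_{s,t}=\langle A-\mu_t,\ \mu_t-\mu_s\rangle .$$

For $j\ge1$, let $V_j$ be the maximum of $|B_{\pi_{j-1}(t),t}|$ over flat levels $t\in T_j\setminus T_{j-1}$, with $V_j=0$ if there are none.

Whether $t$ takes part in this maximum is determined by $\mathcal F_t$. So is the vector $\mu_t-\mu_{\pi_{j-1}(t)}$, whose length is at most $2\varepsilon_j$ by (16). Bound $V_j^q$ by the sum over $t$, and condition each term on $\mathcal F_t$. Flatness and (17) give

$$\mathbb EV_j^q\le(2\lambda\varepsilon_j)^q\,\varepsilon_j^{-2}.$$

Thus $V=\sum_{j=1}^JV_j$ satisfies (8).

**The variables $H_c$.** Fix $c$ and put $s_j=\pi_j(c)$. These levels are $\mathcal F_c$-measurable, and $s_0\le\dots\le s_J\le c$. Define

$$H_c=R_{s_0}-2\sum_{j=1}^JB_{s_{j-1},s_j}-2B_{s_J,c}.$$

This variable is integrable because $\mu^*\in L^2$ and $|A|\le\mu^*$. Its terms linear in $A$ telescope. Consequently, both $H_c$ and $R_c$ equal $|A|^2-2\langle A,\mu_c\rangle$ plus an $\mathcal F_c$-measurable variable. Since $\mathbb E_cR_c=0$, it follows that

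$$R_c=H_c-\mathbb E_cH_c .$$

This proves (9).

Suppose that levels $0,\dots,c$ are flat, and let $1\le j\le J$. If $s_j\in T_{j-1}$, then $s_{j-1}=s_j$ and $B_{s_{j-1},s_j}=0$. Otherwise $s_j\in T_j\setminus T_{j-1}$. No element of $T_{j-1}$ lies in $(s_j,c]$, so $s_{j-1}=\pi_{j-1}(s_j)$ and $|B_{s_{j-1},s_j}|\le V_j$. Finally, (16) gives $|B_{s_J,c}|\le2\mu^*\varepsilon_J$. Summing these bounds proves (10). □

## Appendix B: Proofs of the Lower Bounds in Secs. 3–5

**Proof of Theorem 2.** Put

$$L=\min\{M-1,\lfloor L_*\rfloor\},\qquad h=L^{-1/2},\qquad b=\tfrac\delta2\,L^{1/2+1/p}.$$

Then $L\ge1$ and $L\ge\frac12\min\{M,L_*\}$. The definition of $L_*$ gives $b\le\frac12$ and $\delta L\le1$.

Take $2L+1$ mutually orthogonal copies of $\mathbb R^K$, indexed by $j=0,\dots,2L$, with $K$ to be chosen. Let $u_j$ be a uniformly random signed basis vector of copy $j$. Let $\tau$ be uniform on $\{1,\dots,2L\}$, and let $\sigma$ be a uniform sign. All these variables are independent. Before rescaling, the data-point is

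$$X=h\sum_{j=1}^{2L}u_j+\sigma b\,u_\tau+\sqrt{2-2\sigma bh}\;u_0 .$$

It has mean zero, and $|X|^2=4+b^2$ identically. Set $A=X/\sqrt{4+b^2}$.

For $1\le t\le L$, level $t$ reveals $u_1,\dots,u_t$ and whether $\tau<t$. If $\tau<t$, it also reveals all remaining variables. Levels $t>L$ reveal everything.

A generator at which everything is revealed is a point mass, and satisfies Definition 2 trivially. It remains to consider $0\le t\le L$ on the event $\tau\ge t$.

Conditionally, $\tau$ is uniform on $\{\max(t,1),\dots,2L\}$, so $\tau=t$ has probability at most $1/L$. The other unrevealed variables keep their independent laws. The conditional mean of $X$ is $h\sum_{j=1}^tu_j$, and the centered vector is

$$Y=h\sum_{j>t}u_j+\sigma b\,u_\tau+\sqrt{2-2\sigma bh}\;u_0 .$$

Expanding its square gives

$$|Y|^2=(2L-t)h^2+b^2+2-2\sigma bh\,\mathbf 1_{\{\tau=t\}} .$$

The radial error before rescaling is therefore

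$$-2\sigma bh\,\mathbf 1_{\{\tau=t\}}. \tag{18}$$

Its conditional $L^p$ norm is at most $2bhL^{-1/p}=\delta$.

Let $Y'$ be a conditionally independent copy. The probability that $u_j=\pm u'_j$ for some $j\in\{0\}\cup\{t+1,\dots,2L\}$ is at most $(2L+1)/K$. Outside this event,

$$\langle Y,Y'\rangle=\sigma\sigma'b^2\,\mathbf 1_{\{\tau=\tau'=t\}} .$$

In all cases $|\langle Y,Y'\rangle|\le6$. For large enough $K$, the conditional $L^p$ norm of $\langle Y,Y'\rangle$ is thus at most

$$2b^2L^{-2/p}=\delta^2L/2\le\delta/2 .$$

By (6), the centered squared distance has conditional $L^p$ norm at most $3\delta$. Rescaling divides it by $4+b^2$, so the hierarchy is $(p,\delta)$-concentrated.

The event $\tau\le L$ has probability $\frac12$. On it, (18) gives

$$|R_\tau|=\frac{2bh}{4+b^2}\ge\frac{\delta L^{1/p}}5\ge\frac r{10}.\qquad\square$$

**Proof of Proposition 1.** We use the following result of Narayanan [11, Theorems 1 and 2]. For large powers of four $k$, there are pairwise independent uniform signs $\xi_1,\dots,\xi_k$ such that $S=\max_j|\xi_1+\dots+\xi_j|$ satisfies

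$$\mathbb ES\ge c_1\sqrt k\log k,\qquad \mathbb ES^2\le c_2\,k\log^2k,$$

with absolute constants $c_1,c_2>0$. By the Paley–Zygmund inequality, $S\ge\frac12c_1\sqrt k\log k$ with probability at least $c_1^2/(4c_2)$.

Let $\sigma_1,\dots,\sigma_k$ be independent uniform signs, independent of $\xi$, and put $X_i=\sigma_i(1+\xi_i)$. Level $t\le k$ reveals the last $t$ signs $\sigma_i$. Level $k+1$ reveals everything. In every generator, the coordinates are pairwise independent and bounded by $2$. Also $\mathbb EX=0$ and $\mathbb E|X|^2=2k$.

At a level $t\le k$, a coordinate whose sign is revealed has squared deviation $1$ from its conditional mean. Any other coordinate has conditional mean zero and square $2+2\xi_i$. After rescaling,

$$R_t=\frac1k\sum_{i\le k-t}\xi_i .$$

By (5), $W\ge S/k$. □

**Proof of the converse in Theorem 5.** Let $k=\lfloor1/(256\eta^2)\rfloor$, let $A$ be uniform on $\{\pm k^{-1/2}\}^k$, and let $M=1$. Consider any refinement satisfying (15). Condition on a cell of its root level, with mean $\mu$, covariance $\Sigma$ and variance $v$.

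For $(c,n)=(0,1)$, the gap error is the quantity in (6). Its three terms are orthogonal in $L^2$. Squaring the second bound of (15) and averaging over the cell therefore gives

$$256\eta^2\ge4\,\mathbb E\langle Y,Y'\rangle^2=4\operatorname{tr}\Sigma^2\ge4v^2/k .$$

Hence $v\le\frac12$, and $|\mu|^2=1-v\ge\frac12$.

A sign with mean $x$ has entropy at most $\ln2-x^2/2$ nats. By subadditivity, the entropy of $A$ within each cell is at most

$$k\ln2-\tfrac k2|\mu|^2\le k\ln2-\tfrac k4 .$$

The answers obtained at the root thus have entropy at least $k/4$ nats. The possible answer strings form a binary prefix code. Their expected length is therefore at least $k/(4\ln2)\ge k/4$. □
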